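# A Characterization of Uniformly Tight SOCP Relaxations for Quadratic Programs with Quadratic and Linear Constraints

Claude

*Autonomous unpublished manuscript*

This paper studies quadratic programs with $n$ variables and $k$ quadratic constraints over a full-dimensional polyhedron. We ask when one second-order cone programming (SOCP) relaxation is at least as tight as the semidefinite programming (SDP) relaxation for all linear terms and right-hand sides that make the latter strictly feasible. The known sufficient conditions are simultaneous diagonalizability and, more generally, polyhedrality of the cone of convex Lagrange multipliers. Provided that the SDP bound is not always $-\infty$, we prove that polyhedrality is also necessary, and we determine the least number of three-dimensional cones. For fixed $k$ and arbitrary matrices of norm at most one, $O(n\varepsilon^{-(k-1)/2})$ cones reach the bound of an $\varepsilon$-perturbed SDP relaxation, and this order is optimal in the worst case. Finally, under the same proviso, an absolute error $\delta$ requires $\Omega(\delta^{-1/4}/\log(1/\delta))$ constraints in every nonpolyhedral case.

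## 1. Introduction

The problem treated here is

$$
\begin{aligned}
\min\quad & x^TQ_0x+q_0^Tx,\\
\text{s.t.}\quad & x^TQ_ix+q_i^Tx\le c_i,\quad i=1,\dots,k,\\
& x\in P=\{x\in\mathbb R^n: Dx\le d\},
\end{aligned}\tag{1}
$$

where $k\ge1$, the matrices $Q_0,\dots,Q_k$ are symmetric, and $P$ has nonempty interior. Binary quadratic programs, trust-region problems and beamforming problems all have this form.

A spatial branch-and-bound method for (1) solves a convex relaxation at every node. The standard SDP relaxation replaces $xx^T$ by a matrix $X\succeq xx^T$. SOCP relaxations [1] are usually much cheaper, so it is useful to know when they lose nothing. We allow the following general class.

**Definition 1.** Let $g(x)=(x^TQ_0x,\dots,x^TQ_kx)^T$. An *SOCP relaxation with $N$ cones* is a set $T\subseteq P\times\mathbb R^{k+1}$ with two properties. First, $(x,g(x))\in T$ for all $x\in P$. Second, $T$ is the projection onto $(x,z)$ of a set $\mathcal L$ of points $\xi=(x,z,w)$ defined by finitely many linear equations and inequalities and by $N$ constraints $A_j(\xi)\succeq0$, where each $A_j$ is an affine symmetric $2\times2$ matrix.

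Each such constraint is a three-dimensional second-order cone. A cone of dimension $p\ge3$ splits into $p-2$ of them, so larger cones are covered.

For $k=1$ and $Q_0\succeq0$, Zhou [2, Theorem 1] proved that an SOCP relaxation attains the SDP bound when $Q_0$ and $Q_1$ are simultaneously diagonalizable (SD) by congruence. Related results under the SD condition are due to Ben-Tal and den Hertog [3] and Locatelli [4]. For the generalized trust-region subproblem, the condition was removed by Jiang, Li and Wu [5] and by Wang and Kılınç-Karzan [6]. Wang and Jiang [7] studied diagonalization in a larger space. The closest result concerns the cone of convex Lagrange multipliers

$$
\Gamma=\{\gamma\in\mathbb R^{k+1}_+: Q(\gamma)\succeq0\},\qquad Q(\gamma)=\sum_{i=0}^k\gamma_iQ_i .
$$

Assuming a strictly convex Lagrangian exists, Wang and Kılınç-Karzan [8, Remark 7] showed that the projected SDP relaxation is second-order cone representable if $\Gamma$ is polyhedral. They also showed that polyhedrality is strictly weaker than the SD condition.

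In the negative direction, Fawzi [9] proved that the $3\times3$ semidefinite cone has no second-order cone representation; see [10, 11] for extensions. Song and Parrilo [12] bounded the size of approximations as the matrix order grows. These results do not classify the matrices in (1), because the bound depends only on a projection of the semidefinite cone.

We make three contributions. In all of them, one relaxation must serve all $q_i,c_i$ for which the SDP relaxation is strictly feasible. The lower bounds assume that $\gamma_0>0$ for some $\gamma\in\Gamma$, which holds whenever $Q_0\succeq0$.

1. An SOCP relaxation as tight as the SDP relaxation exists **if and only if** $\Gamma$ is polyhedral, and we identify its least number of cones (Theorem 1). Sufficiency is essentially the result of [8]. Necessity and the exact count are new.
2. For arbitrary matrices of norm at most one and fixed $k$, $O(n\varepsilon^{-(k-1)/2})$ cones reach the bound of the $\varepsilon$-perturbed SDP (2) below. This order is optimal in the worst case. For fixed $\varepsilon$ and growing $k$, quasi-polynomially many cones suffice (Theorems 2 and 3).
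3. For every nonpolyhedral $\Gamma$, an absolute error $\delta$ requires $\Omega(\delta^{-1/4}/\log(1/\delta))$ cones and linear inequalities in total (Theorem 4).

Sections 2, 3 and 4 prove these results in turn, and Section 5 concludes.

*Notations.* We write $A\cdot B=\operatorname{tr}(A^TB)$, and $\|\cdot\|$ for the Euclidean or spectral norm. The vector of ones is $e$, the coordinate vectors are $e^i$, and $|E|$ is the Lebesgue measure of a set $E$. The positive constants $C$ and $\alpha$ may change from line to line. They depend only on the $Q_i$ and $P$, while $C_k$ and $\alpha_k$ depend only on $k$.

## 2. A Smallest SOCP Relaxation with the SDP Bound

We start with two known lemmas.

**Lemma 1** (see [13]). *Any two positive semidefinite matrices of the same order are SD.*

**Lemma 2** (see [14]). *(i) A semialgebraic family of nonempty sets has a semialgebraic selection. (ii) A semialgebraic map on an open set is $C^1$ on a dense open subset. (iii) An infinite semialgebraic set contains an injective semialgebraic arc. (iv) The members of a semialgebraic family have a bounded number of connected components.*

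To handle exact and approximate tightness together, let $\varepsilon\ge0$ and consider

$$
\begin{aligned}
\mathrm{SDP}_\varepsilon=\inf\quad & Q_0\cdot X-\varepsilon\operatorname{tr}(X-xx^T)+q_0^Tx,\\
\text{s.t.}\quad & Q_i\cdot X-\varepsilon\operatorname{tr}(X-xx^T)+q_i^Tx\le c_i,\quad i=1,\dots,k,\\
& x\in P,\quad X\succeq xx^T .
\end{aligned}\tag{2}
$$

This is a convex relaxation of (1), and $\varepsilon=0$ gives the standard one. For any set $T\subseteq P\times\mathbb R^{k+1}$, put

$$
\operatorname{val}(T)=\inf\{z_0+q_0^Tx:\ (x,z)\in T,\ z_i+q_i^Tx\le c_i,\ i=1,\dots,k\}.\tag{3}
$$

**Definition 2.** The data $q_i,c_i$ are *regular* if (2) with $\varepsilon=0$ has a feasible point satisfying its first $k$ constraints strictly. The set $T$ is *$\varepsilon$-tight* if $\operatorname{val}(T)\ge \mathrm{SDP}_\varepsilon$ for all regular data. It is *tight* if it is $0$-tight.

In the setting of [2], $k=1$ and $Q_1\not\succeq0$, so all data are regular. The set $T$ may depend on the $Q_i$ and $P$ in any way, so products of the linear constraints may be used as cuts. It may not depend on $q_i,c_i$. Some such uniformity is needed, since for a single instance the cut "objective $\ge\mathrm{SDP}_0$" trivially attains the SDP bound.

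Define

$$
\begin{aligned}
\Gamma_\varepsilon&=\{\gamma\ge0:\ Q(\gamma)\succeq\varepsilon(e^T\gamma)I\},\\
\Gamma(T)&=\{\gamma\in\Gamma:\ \gamma^T(z-g(x))\ge0\ \text{for all }(x,z)\in T\}.
\end{aligned}
$$

We say that condition $(A_\varepsilon)$ holds if some $\gamma\in\Gamma_\varepsilon$ has $\gamma_0>0$. The next lemma adapts the Lagrangian description of the SDP relaxation [8, 15].

**Lemma 3.** *Let $T\subseteq P\times\mathbb R^{k+1}$ be any set. If $\Gamma_\varepsilon\subseteq\Gamma(T)$, then $T$ is $\varepsilon$-tight. Under $(A_\varepsilon)$, the converse also holds.*

*Proof.* Let $W$ be the convex cone of all $\zeta\in\mathbb R^{k+1}$ such that, for some $Y\succeq0$, we have $\zeta_i\ge (Q_i-\varepsilon I)\cdot Y$ for all $i$. Its dual cone is $\Gamma_\varepsilon$. The set

$$S=\{(x,z):x\in P,\ z-g(x)\in W\}$$

satisfies $\operatorname{val}(S)=\mathrm{SDP}_\varepsilon$. It is convex, as the substitution $X=xx^T+Y$ shows.

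Suppose that $\Gamma_\varepsilon\subseteq\Gamma(T)$ and that $(x,z)$ is feasible in (3). Then $z-g(x)\in\operatorname{cl}W$. Since $W+\mathbb R^{k+1}_+=W$, we get $(x,z+\sigma e)\in S$ for all $\sigma>0$. Regularity gives $(\bar x,\bar z)\in S$ satisfying the inequalities in (3) strictly. For $\theta\in(0,1)$ and small $\sigma$, the point $(1-\theta)(x,z+\sigma e)+\theta(\bar x,\bar z)$ lies in $S$ and satisfies those inequalities. Letting $\sigma\to0$ and then $\theta\to0$ yields $\mathrm{SDP}_\varepsilon\le z_0+q_0^Tx$.

Conversely, suppose that $\gamma\in\Gamma_\varepsilon$ and $(\hat x,\hat z)\in T$ satisfy $\gamma^T\zeta<0$, where $\zeta=\hat z-g(\hat x)$. By $(A_\varepsilon)$, we may perturb and scale $\gamma$ so that $\gamma_0=1$. Choose $h\ne0$ with $\hat x+h\in P$. For $\lambda>0$, put $p_i=-\lambda h$ for $i\ge1$ and $p_0=-\sum_{i\ge1}\gamma_ip_i$. For $i=0,\dots,k$, set $q_i=p_i-2Q_i\hat x$ and $c_i=\hat z_i+q_i^T\hat x$. Then $\operatorname{val}(T)\le c_0$ and

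$$
x^TQ_ix+q_i^Tx-c_i=(x-\hat x)^TQ_i(x-\hat x)+p_i^T(x-\hat x)-\zeta_i .
$$

For large $\lambda$, the point $\hat x+h$ satisfies the quadratic constraints strictly, so the data are regular. Every $(x,z)\in S$ satisfying the inequalities in (3) has

$$
z_0+q_0^Tx-c_0\ \ge\ \sum_{i=0}^k\gamma_i(z_i+q_i^Tx-c_i)\ \ge\ (x-\hat x)^TQ(\gamma)(x-\hat x)-\gamma^T\zeta .
$$

Hence $\mathrm{SDP}_\varepsilon\ge c_0-\gamma^T\zeta>\operatorname{val}(T)$. $\square$

If $(A_0)$ fails, Lemma 3 shows that $S$ remains tight when $z_0$ is left free. Then $\mathrm{SDP}_0=-\infty$ for all regular data, so $(A_0)$ excludes only a trivial case.

For vectors $V=\{v_1,\dots,v_N\}\subset\mathbb R^n$, let $K_V=\{\sum_j\beta_jv_jv_j^T:\beta\ge0\}$. We use the following relaxation, which is of the type introduced by Kim and Kojima [1]:

$$
\begin{aligned}
\min\quad & z_0+q_0^Tx,\\
\text{s.t.}\quad & z_i+q_i^Tx\le c_i,\quad i=1,\dots,k,\\
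& (v_j^Tx)^2\le t_j,\quad j=1,\dots,N,\\
& x\in P,\quad (z,t)\in H_V .
\end{aligned}\tag{4}
$$

Here $H_V$ is the linear space of all vectors $\big((Q_i\cdot X)_i,(v_j^TXv_j)_j\big)$ with $X$ symmetric. The last two lines of (4) define an SOCP relaxation $T_V$ with $N$ cones. Let

$$
\nu(\varepsilon)=\min\{N:\ Q(\Gamma_\varepsilon)\subseteq K_V\text{ for some }V=\{v_1,\dots,v_N\}\},\tag{5}
$$

with $\nu(\varepsilon)=\infty$ if no such $V$ exists.

We will show that no other relaxation needs fewer cones than (4). The first step is a form of the factorization theorem of Gouveia, Parrilo and Thomas [16]. From now on, the linear inequalities defining $\mathcal L$ are listed among the blocks $A_j$ as $1\times1$ blocks.

**Lemma 4.** *If an affine function $\ell(x,z)$ is nonnegative on an SOCP relaxation $T$, then there are $\beta\ge0$ and $B_j\succeq0$ such that $\ell=\beta+\sum_jB_j\cdot A_j(\xi)$ on $\mathcal L$.*

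*Proof.* Take $\xi^0$ in the relative interior of $\mathcal L$, and let $u\in\ker A_j(\xi^0)$. The affine function $u^TA_j(\xi)u$ is nonnegative on $\mathcal L$ and zero at $\xi^0$, so it vanishes on $\mathcal L$. Thus $A_j(\xi)u=0$ on $\mathcal L$, and hence on its affine hull. On that hull we may restrict each block to the range of $A_j(\xi^0)$ without changing $\mathcal L$. The restricted system is strictly feasible at $\xi^0$. Strong conic duality now gives the identity with $\beta=\inf_{\mathcal L}\ell$. $\square$

The next lemma is the key step. Expanding a semialgebraic lift at a smooth point is an idea used by Scheiderer [17]. Here it shows that each cone supplies curvature in just one direction, and that this direction is the same for all multipliers.

**Lemma 5.** *If $T$ is an SOCP relaxation with $N$ cones, then $Q(\Gamma(T))\subseteq K_V$ for some set $V$ of at most $N$ vectors.*

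*Proof.* By Lemma 2, choose a semialgebraic map $x\mapsto\xi(x)\in\mathcal L$ lying over $(x,g(x))$, and write $A_j(x)$ for $A_j(\xi(x))$. The ranks of these matrices are also semialgebraic functions. Hence there is an open ball in $P$ on which every $A_j(x)$ is $C^1$ and has constant rank. Fix a point $p$ in this ball.

Suppose that $A_j$ is a $2\times2$ block of rank one on the ball. Some diagonal entry is positive near $p$. Dividing its column by the square root of that entry gives a $C^1$ vector $a_j(x)$ with $A_j(x)=a_j(x)a_j(x)^T$. Choose a unit vector $u_j\in\mathbb R^2$ orthogonal to $a_j(p)$, and let $v_j$ be the gradient of $u_j^Ta_j(x)$ at $p$. These vectors form $V$.

Now let $\gamma\in\Gamma(T)$. The affine function

$$
\begin{aligned}
\ell_{\gamma,p}(x,z)&=\gamma^Tz-2p^TQ(\gamma)x+p^TQ(\gamma)p\\
&=\gamma^T(z-g(x))+(x-p)^TQ(\gamma)(x-p)
\end{aligned}\tag{6}
$$

is nonnegative on $T$. Lemma 4, evaluated at $\xi(x)$, gives

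$$
(x-p)^TQ(\gamma)(x-p)=\beta+\sum_jB_j\cdot A_j(x).\tag{7}
$$

All terms on the right are nonnegative, so all vanish at $x=p$. In particular, $\beta=0$.

A block of full rank has $B_j=0$, and a block of rank zero vanishes on the ball. Every other block is $2\times2$ of rank one. For such a block, $B_ja_j(p)=0$ forces $B_j=\beta_ju_ju_j^T$ with $\beta_j\ge0$. Therefore

$$
B_j\cdot A_j(x)=\beta_j\big(u_j^Ta_j(x)\big)^2=\beta_j\big(v_j^T(x-p)\big)^2+o(\|x-p\|^2).
$$

Comparing second-order terms in (7) gives $Q(\gamma)=\sum_j\beta_jv_jv_j^T$. $\square$

**Theorem 1.** *Let $Q_0,\dots,Q_k$ be arbitrary symmetric matrices, and let $\varepsilon\ge0$.*

*(i) If $Q(\Gamma_\varepsilon)\subseteq K_V$, then $T_V$ is $\varepsilon$-tight. For $\varepsilon=0$, the value of (4) equals $\mathrm{SDP}_0$ for all regular data.*

*(ii) Under $(A_\varepsilon)$, every $\varepsilon$-tight SOCP relaxation has at least $\nu(\varepsilon)$ cones, however many variables and linear constraints it uses.*

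*(iii) Under $(A_0)$, a tight SOCP relaxation exists if and only if $\Gamma$ is polyhedral. Its least number of cones is then $\nu(0)$.*

*Proof.* (i) Let $\gamma\in\Gamma_\varepsilon$ and write $Q(\gamma)=\sum_j\beta_jv_jv_j^T$ with $\beta\ge0$. On $T_V$,

$$
\gamma^Tz=\sum_j\beta_jt_j\ge\sum_j\beta_j(v_j^Tx)^2=\gamma^Tg(x).
$$

Lemma 3 shows that $T_V$ is $\varepsilon$-tight. For $\varepsilon=0$, each feasible point of (2) also gives a feasible point of (4) with the same objective value, by taking $z_i=Q_i\cdot X$ and $t_j=v_j^TXv_j$.

(ii) If $T$ is $\varepsilon$-tight, then $\Gamma_\varepsilon\subseteq\Gamma(T)$ by Lemma 3. Now apply Lemma 5.

(iii) It remains to show that $\nu(0)<\infty$ exactly when $\Gamma$ is polyhedral. If $\Gamma$ is generated by $\gamma^1,\dots,\gamma^m$, let $V$ consist of orthonormal eigenbases of the matrices $Q(\gamma^l)$. Then $Q(\Gamma)\subseteq K_V$. Conversely, suppose that $Q(\Gamma)\subseteq K_V$ with $V$ finite. All members of $K_V$ are positive semidefinite, so $\Gamma=\{\gamma\ge0:Q(\gamma)\in K_V\}$. This cone is polyhedral. $\square$

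Part (i) does not use the interior of $P$. Parts (ii) and (iii) hold for every full-dimensional $P$, however small, so they apply at every full-dimensional node of a branching tree.

**Proposition 1.** *If the $Q_i$ are SD, or if they span a space of dimension at most two, then $\nu(0)=\max_{\gamma\in\Gamma}\operatorname{rank}Q(\gamma)\le n$. In particular, this holds for every pair $Q_0,Q_1$ when $k=1$.*

*Proof.* The cone $Q(\Gamma)$ is the intersection of the polyhedral cone $Q(\mathbb R_+^{k+1})$ with the semidefinite cone, so it is closed and pointed. In dimension at most two, it is generated by two positive semidefinite matrices, which are SD by Lemma 1.

In both cases, therefore, some nonsingular $F$ makes $F^TQ(\gamma)F$ diagonal and nonnegative for all $\gamma\in\Gamma$. Let $V$ consist of the rows of $F^{-1}$ whose corresponding diagonal entry is positive for some $\gamma\in\Gamma$. Then $Q(\Gamma)\subseteq K_V$. Adding one such $\gamma$ for each of these rows gives a matrix in $Q(\Gamma)$ whose rank is the number of vectors in $V$. No smaller family can generate it. $\square$

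In the SD setting of [2], taking all rows of $F^{-1}$ and eliminating the $t_j$ of the convex directions turns (4) into Zhou's relaxation. Thus Theorem 1(i) contains [2, Theorem 1]. Tightness for $k=1$ without the SD condition is essentially known from [6]. The minimality of the count comes from Theorem 1(ii).

The first example below shows that one extra convex constraint can rule out every tight SOCP relaxation. The second shows that a tight relaxation may exist and yet need exponentially many cones in $k$.

**Example 1.** Let $n=k=2$, $Q_0=I$, $Q_1=\operatorname{diag}(1,-1)$ and $Q_2=\frac12ee^T$. Then

$$
\Gamma=\{\gamma\ge0:\ \gamma_1^2\le\gamma_0^2+\gamma_0\gamma_2\}.
$$

The section $\gamma_0=1$ has a parabolic arc in its boundary. By Theorem 1, no SOCP relaxation is tight.

**Example 2.** Let $k\ge2$ and $x=(u,w,y)\in\mathbb R^k\times\mathbb R^{k(k-1)/2}\times\mathbb R^k$, so that $n=k(k+3)/2$. Write $a\wedge u=(a_iu_l-a_lu_i)_{i<l}$. Define the $Q_i$ by

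$$
x^TQ(\gamma)x=\sum_{i=1}^k(\gamma_0-\gamma_i)y_i^2+\gamma_0(\|u\|^2+\|w\|^2)-2w^T(a\wedge u),\qquad a_i=\frac{2\gamma_i-\gamma_0}{\sqrt k}.
$$

When $\gamma_0=1$, the part involving $(u,w)$ equals

$$\|w-a\wedge u\|^2+(1-\|a\|^2)\|u\|^2+(a^Tu)^2 .$$

Hence $\Gamma=\{\gamma:0\le\gamma_i\le\gamma_0,\ i=1,\dots,k\}$, which is polyhedral. We claim that $\nu(0)\ge2^{k-1}$.

Let $Q(\Gamma)\subseteq K_V$, and take one of the $2^k$ multipliers with $\gamma_0=1$ and $\gamma_i\in\{0,1\}$. Then $\|a\|=1$. On the subspace $\{y=0,\ w=a\wedge u\}$, the form equals $(a^Tu)^2$. On the same subspace, $v_j^Tx=(b_j+S_ja)^Tu$, where the vector $b_j$ and the skew-symmetric matrix $S_j$ depend only on $v_j$. So some $j$ satisfies $b_j+S_ja=\mu a$ with $\mu\ne0$. Then $a=(\mu I-S_j)^{-1}b_j$, so $b_j\neq0$ and

$$1=\|a\|^2=b_j^T(\mu^2I+S_j^TS_j)^{-1}b_j .$$

The right side is strictly decreasing in $\mu^2$. Each $j$ therefore serves at most two vectors $a$, which proves the claim.

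## 3. Nearly Tight SOCP Relaxations for Arbitrary Matrices

This section estimates $\nu(\varepsilon)$ for $\varepsilon>0$. To interpret $\varepsilon$, suppose that $\varepsilon<1$ and that one of the quadratic constraints is a ball $\|x-x^0\|^2\le R^2$. Then (2) forces $(1-\varepsilon)\operatorname{tr}(X-xx^T)\le R^2$. The perturbation thus changes the objective and each constraint by at most $\varepsilon R^2/(1-\varepsilon)$. The same family $V$ works for all $x^0$ and $R$, so this error decreases quadratically as a node shrinks.

**Theorem 2.** *Let $\|Q_i\|\le1$ for all $i$, and let $0<\varepsilon\le1$. Put $r=\lceil128\varepsilon^{-2}\ln(4n^2/\varepsilon)\rceil$. Then*

$$
\nu(\varepsilon)\le\min\big\{C_k\,n\,\varepsilon^{-(k-1)/2},\ \ n^2+n(k+1)^r\big\}.
$$

*Hence there is an $\varepsilon$-tight relaxation (4) with at most this many cones.*

*Proof.* It suffices to cover $Q(G)$, where $G=\{\gamma\in\Gamma_\varepsilon:e^T\gamma=1\}$. We may assume that $G$ is nonempty.

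For the first bound we use the theorem of Bronshtein and Ivanov [18]: for $0<\eta\le1$, a convex body in a $k$-dimensional ball of radius $2$ is within Hausdorff distance $\eta$ of a polytope with at most $C_k\eta^{-(k-1)/2}$ vertices. Take $\eta=\varepsilon/(2\sqrt{k+1})$, and apply this to the closed $\eta$-neighborhood of $G$ in the hyperplane $e^T\gamma=1$.

Comparing support functions shows that the polytope contains $G$ and lies in its $2\eta$-neighborhood. Each vertex $\hat\gamma$ is thus within $\ell_1$-distance $\varepsilon$ of $G$, so $Q(\hat\gamma)\succeq0$. Orthonormal eigenbases of these matrices form a suitable $V$.

For the second bound we use Maurey's sampling method and the matrix Hoeffding inequality [19, Theorem 1.3]. The latter implies that independent, centered, symmetric $n\times n$ matrices $Z_1,\dots,Z_r$ with $\|Z_l\|\le2$ satisfy

$$\Pr\Big[\lambda_{\max}\Big(\sum_lZ_l\Big)\ge t\Big]\le n\exp\big(-t^2/(32r)\big),\qquad t\ge0 .$$

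Let $\gamma\in G$. Draw $r$ indices independently with law $\gamma$, and let $\widehat Q$ be the average of the corresponding matrices. Put $Y=\widehat Q-\frac\varepsilon2I$. Since $Q(\gamma)\succeq\varepsilon I$,

$$\Pr[Y\not\succeq0]\le n\exp(-r\varepsilon^2/128)\le\varepsilon/(4n).$$

Now write

$$
Q(\gamma)=\mathbb E\big[Y\mathbf 1_{Y\succeq0}\big]+\Big(\frac\varepsilon2I+\mathbb E\big[Y\mathbf 1_{Y\not\succeq0}\big]\Big).
$$

The matrix $Y$ belongs to a list of at most $(k+1)^r$ matrices that does not depend on $\gamma$. Put an orthonormal eigenbasis of each into $V$. Then the first term lies in $K_V$.

Since $\|Y\|\le2$, the second expectation has norm at most $\varepsilon/(2n)$. The term in parentheses is therefore diagonally dominant with nonnegative diagonal. It lies in $K_V$ once we add the $n^2$ vectors $e^i$ and $e^i\pm e^l$ with $i<l$. $\square$

The lower bounds for a given nonpolyhedral cone rest on a moving null vector.

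**Lemma 6.** *Suppose that $\Gamma$ is not polyhedral. Then there are semialgebraic maps $\gamma:[0,1]\to\Gamma$ and $u:[0,1]\to\mathbb R^n$, with $\gamma$ continuous and $u$ of class $C^1$, such that*

$$
e^T\gamma(s)=1,\qquad Q(\gamma(s))u(s)=0,\qquad u'(s)^TQ(\gamma(s))u'(s)\ge1 .\tag{8}
$$

*Moreover, for all $y\in\mathbb R^n$ and all Borel functions $\psi\ge0$,*

$$
\int_0^1\psi\big(y^Tu(s)\big)\,|y^Tu'(s)|\,ds\le C\int_{\mathbb R}\psi(t)\,dt .\tag{9}
$$

*Proof.* Suppose that $\gamma,\tilde\gamma\in\Gamma$ have the same support and that $\ker Q(\gamma)=\ker Q(\tilde\gamma)$. Then $\gamma-\eta\tilde\gamma\in\Gamma$ for small $\eta>0$. So an extreme ray of $\Gamma$ is determined by its support and its kernel. Since $\Gamma$ is closed, pointed and not polyhedral, infinitely many kernels occur.

The orthogonal projectors onto these kernels, for $e^T\gamma=1$, form an infinite semialgebraic set. By Lemma 2, it contains an injective $C^1$ semialgebraic arc $\Pi(s)$ with a continuous semialgebraic choice of multipliers $\gamma(s)$. Choose an interior point $s_0$ with $\Pi'(s_0)\ne0$. Differentiating $\Pi^2=\Pi$ gives

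$$\Pi'=\Pi'\Pi+(\Pi'\Pi)^T,\qquad (I-\Pi)\Pi'=\Pi'\Pi .$$

Hence $(I-\Pi(s_0))\Pi'(s_0)b\ne0$ for some vector $b$. Put $u(s)=\Pi(s)b$. Then $u(s)\in\ker Q(\gamma(s))$, while $u'(s_0)\notin\ker Q(\gamma(s_0))$. Shrinking the interval, reparametrizing it affinely and scaling $b$ gives (8).

By Lemma 2(iv), the sets $\{s:y^Tu(s)=t\}$ have at most $C$ components, uniformly in $(y,t)$. For fixed $y$, only countably many of them contain an interval, and the others have at most $C$ points. The change of variables formula, counted with multiplicity, gives (9). $\square$

**Theorem 3.** *(i) Suppose that $\Gamma$ is not polyhedral and that $Q(\bar\gamma)\succ0$ for some $\bar\gamma\ge0$. For all small $\varepsilon>0$, every $\varepsilon$-tight SOCP relaxation has at least $\alpha\varepsilon^{-1/2}$ cones.*

*(ii) Let $n$ be a multiple of $2^k$. There are matrices of norm one, with $Q_0=I$, such that for $0<\varepsilon\le1/(1+\sqrt k)$ every $\varepsilon$-tight SOCP relaxation has at least $\alpha_k\,n\,\varepsilon^{-(k-1)/2}$ cones.*

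*Proof.* The multipliers constructed below have $\gamma_0>0$, so $(A_\varepsilon)$ holds in both parts. By Theorem 1(ii), it suffices to bound $N$ when $Q(\Gamma_\varepsilon)\subseteq K_V$ and $V$ consists of $N$ unit vectors.

(i) Perturb and scale $\bar\gamma$ so that $\bar\gamma_0>0$ and $Q(\bar\gamma)\succeq2I$. Take $\gamma(s)$ and $u(s)$ from Lemma 6. If $\varepsilon e^T\bar\gamma\le1$, then $\gamma(s)+\varepsilon\bar\gamma\in\Gamma_\varepsilon$. Write the corresponding matrix as $\sum_j\beta_jv_jv_j^T$. By (8),

$$
\sum_j\beta_j\Big(1+\frac{(v_j^Tu(s))^2}{\varepsilon}\Big)\le C,\qquad \sum_j\beta_j\big(v_j^Tu'(s)\big)^2\ge1 .
$$

So for each $s$, some $j$ satisfies $C(v_j^Tu'(s))^2\ge1+(v_j^Tu(s))^2/\varepsilon$. Since $u'$ is bounded, this gives

$$|v_j^Tu'(s)|\ge\alpha,\qquad |v_j^Tu(s)|\le C\sqrt\varepsilon .$$

For fixed $j$, (9) shows that such $s$ form a set of measure at most $C\sqrt\varepsilon$. These $N$ sets cover $[0,1]$, so $N\ge\alpha\varepsilon^{-1/2}$.

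(ii) For $i=1,\dots,k$, take the Jordan–Wigner matrices

$$
Q_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_{n/2^i}.
$$

They are symmetric, have trace zero, square to $I$ and anticommute. Thus $J(a)=\sum_{i\ge1}a_iQ_i$ satisfies $J(a)^2=\|a\|^2I$. It follows that $\phi_j=(v_j^TQ_iv_j)_{i=1}^k$ has norm at most one.

Put $\eta=(1+\sqrt k)\varepsilon$. For each unit vector $a\in\mathbb R^k_+$, the multiplier $(1,(1-\eta)a)$ lies in $\Gamma_\varepsilon$. Hence

$$I+(1-\eta)J(a)=\sum_j\beta_jv_jv_j^T,\qquad 0\le\beta_j\le2,$$

where the upper bound holds because the left side has norm at most $2$. Taking inner products with $I$ and $J(a)$ gives $\sum_j\beta_j=n$ and $\sum_j\beta_ja^T\phi_j=(1-\eta)n$. Therefore

$$\sum_j\beta_j\|a-\phi_j\|^2\le2\eta n .$$

The indices with $\|a-\phi_j\|\le2\sqrt\eta$ thus carry weight at least $n/2$, so there are at least $n/4$ of them. The nonnegative part of the unit sphere contains at least $\alpha_k\eta^{-(k-1)/2}$ points at mutual distances greater than $4\sqrt\eta$. Their index sets are disjoint, and the bound follows. $\square$

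For $k=2$, these results settle the order of growth for every triple of matrices of norm at most one that has a positive definite nonnegative combination. As $\varepsilon\to0$, the least number of cones stays bounded if $\Gamma$ is polyhedral, and is $\Theta(\varepsilon^{-1/2})$ otherwise.

## 4. A Lower Bound for Absolute Errors

The algorithm in [2] accepts a fixed absolute error in the objective and in the quadratic constraint. The corresponding notion for relaxations is as follows.

**Definition 3.** An SOCP relaxation $T$ has *absolute error at most $\delta$* if the set $T+(0,\delta e)$ is tight. Equivalently, for all regular data, $\mathrm{SDP}_0$ exceeds by at most $\delta$ the value of (3) with right-hand sides $c_i-\delta$.

When absolute errors are allowed, linear cuts can replace cones on a bounded region. We therefore count both. A second-order cone can be approximated to accuracy $\delta$ by $O(\log(1/\delta))$ linear inequalities per dimension [20]. No such rate is available for the SDP bound when $\Gamma$ is not polyhedral.

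The proof uses the classical $L^2$ smoothing of averages along lines, in the spirit of the high–low method for incidences [21]. The normalization in its second step follows an idea of Briët, Dadush and Pokutta [22].

**Theorem 4.** *Suppose that $(A_0)$ holds and that $\Gamma$ is not polyhedral. For all small $\delta>0$, an SOCP relaxation with absolute error at most $\delta$ has at least $\alpha\,\delta^{-1/4}/\log(1/\delta)$ cones and linear inequalities in total.*

*Proof.* Let $m-1$ be that total, and take $\gamma(s),u(s)$ from Lemma 6. Fix closed balls $U'\subset U\subseteq P$ and $\tau>0$ such that $p+tu(s)+hu'(s)\in U$ whenever $p\in U'$ and $|t|,|h|\le\tau$. These choices do not depend on $T$ or $\delta$. For $x\in U$ and $\omega=(s,p)\in\Omega=[0,1]\times U'$, put

$$M(x,\omega)=(x-p)^TQ(\gamma(s))(x-p)+\delta .$$

For $\delta\le1$ we have $M\le C$.

*Step 1: factorization.* Apply Lemma 3 to $T+(0,\delta e)$. By (6), the function $\ell_{\gamma(s),p}+\delta$ is nonnegative on $T$. Lemmas 4 and 2(i) give

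$$
M(x,\omega)=\beta(\omega)+\sum_{j=1}^{m-1}A_j(x)\cdot B_j(\omega).\tag{10}
$$

All factors are positive semidefinite and semialgebraic, hence Borel measurable.

*Step 2: reduction to scalar factors.* Call $a(x)b(\omega)$ a *product* if $a$ and $b$ are nonnegative Borel functions. We construct a sum $\widetilde M$ of $R\le Cm\log(m/\delta)$ products such that

$$
\widetilde M\le4M,\qquad M\le16\widetilde M+\delta .\tag{11}
$$

Terms of (10) that are already products are kept. Any other term $A(x)\cdot B(\omega)$ has order two, and neither family consists of multiples of one matrix. So the convex hull of each family contains a positive definite matrix. The convex set

$$\{A\succeq0:\ A\cdot B(\omega)\le C\text{ for all }\omega\}$$

is then compact, contains every $A(x)$, and contains a positive definite matrix.

Apply a congruence to the $A(x)$, and the dual congruence to the $B(\omega)$, so that $I$ maximizes the determinant on this set. Then $\operatorname{tr}B(\omega)\le C$, and first-order optimality gives $\operatorname{tr}A(x)\le2$. By spectral decomposition, $A\cdot B$ is a sum of four terms

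$$
a(x)b(\omega)\sin^2\big(\theta(x)-\vartheta(\omega)\big),\qquad a,b\ge0,\quad ab\le C.\tag{12}
$$

Let $\rho\in[0,\pi/2]$ be the distance between $\theta$ and $\vartheta$ on the circle $\mathbb R/\pi\mathbb Z$. For $l\ge3$, cut this circle into half-open arcs of length $\lambda_l=\pi2^{-l}$, and label them cyclically modulo $8$. Let $\chi_l=0$ if the labels of $\theta$ and $\vartheta$ differ by $0$ or $\pm1$ modulo $8$, and let $\chi_l=1$ otherwise. Then $\chi_l$ is a sum of eight products.

If $\chi_l=1$, then $\rho\ge\lambda_l$. If $2\lambda_l<\rho\le4\lambda_l$, then $\chi_l=1$. So $\Phi=\sum_{l=3}^L\lambda_l^2\chi_l$ satisfies

$$\Phi\le\tfrac43\rho^2\le4\sin^2\rho,\qquad \sin^2\rho\le16\Phi+4\lambda_L^2 .$$

Replace $\sin^2$ by $\Phi$ in every term (12). Taking $L=O(\log(m/\delta))$ large enough makes the total additive error at most $\delta$. This proves (11).

*Step 3: smoothing.* For $0\le h\le\tau$, define

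$$
\mathcal I_h(f)=\int_\Omega\int_{-\tau}^{\tau}f\big(p+tu(s)+hu'(s),\omega\big)\,dt\,d\omega .
$$

For $a\in L^2(\mathbb R^n)$, let $\mathcal R_ha(s,p)=\int_{-\tau}^\tau a(p+tu(s)+hu'(s))\,dt$. Its Fourier transform in $p$ is

$$\hat a(y)\,\sigma\big(y^Tu(s)\big)\exp\big(\mathrm ih\,y^Tu'(s)\big),\qquad \sigma(t)=\frac{2\sin(\tau t)}{t}.$$

We have $\sigma\in L^2(\mathbb R)$ and $|\exp(\mathrm it)-1|^2\le2|t|$. Plancherel's theorem and (9) with $\psi=\sigma^2$ give $\|\mathcal R_ha-\mathcal R_0a\|_2^2\le Ch\|a\|_2^2$. By the Cauchy–Schwarz inequality, for $b\in L^2(\Omega)$,

$$
|\mathcal I_h(ab)-\mathcal I_0(ab)|\le C\sqrt h\,\|a\|_2\|b\|_2 .\tag{13}
$$

*Step 4: counting.* Put $h=9\sqrt\delta$, which is at most $\tau$ for small $\delta$. By (8), $M=\delta$ at the points used in $\mathcal I_0$, and $h^2+\delta\le M\le C\delta$ at the points used in $\mathcal I_h$. By (11), each product $ab$ in $\widetilde M$ is at most $\Lambda=C\delta$ at all these points.

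Split $a$ and $b$ over the level sets

$$E_l=\{x\in U:2^l\le a<2^{l+1}\},\qquad F_{l'}=\{\omega\in\Omega:2^{l'}\le b<2^{l'+1}\},\qquad l,l'\in\mathbb Z .$$

Pairs with $2^{l+l'}>\Lambda$ contribute to neither integral. Applying (13) to the other pairs gives

$$
|\mathcal I_h(ab)-\mathcal I_0(ab)|\le C\sqrt h\sum_{j:\,2^j\le\Lambda}2^{j}\sum_{l+l'=j}\sqrt{|E_l|\,|F_{l'}|}\le C\sqrt h\,\Lambda\le C\delta^{5/4}.
$$

Here each inner sum is at most $\sqrt{|U|\,|\Omega|}$ by the Cauchy–Schwarz inequality. With $\mu=2\tau|\Omega|$, (11) now yields

$$
82\mu\delta\le\mathcal I_h(M)\le16\,\mathcal I_0(\widetilde M)+CR\delta^{5/4}+\mu\delta\le65\mu\delta+CR\delta^{5/4}.
$$

Hence $R\ge\alpha\delta^{-1/4}$, and so $m\log(m/\delta)\ge\alpha\delta^{-1/4}$. If $m\ge1/\delta$, the theorem is immediate. Otherwise $\log(m/\delta)\le2\log(1/\delta)$, and the stated bound follows. $\square$

## 5. Conclusion

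We have replaced the simultaneous diagonalization condition of [2] by an exact criterion. Over a full-dimensional polyhedron, and unless the SDP bound is always $-\infty$, one SOCP relaxation reaches that bound for all regular data precisely when $\Gamma$ is polyhedral. The relaxation (4) then does so with the fewest cones. For matrices of norm at most one and fixed $k$, the worst-case cost of $\varepsilon$-tightness has order $n\varepsilon^{-(k-1)/2}$.

The lower bounds do not cover relaxations whose cuts depend on $q_i$ or $c_i$. We do not give an efficient method for computing $\nu(\varepsilon)$ in general, and we do not claim that the exponent in Theorem 4 is optimal.

## References

[1] S. Kim and M. Kojima, "Second order cone programming relaxation of nonconvex quadratic optimization problems," *Optimization Methods and Software*, vol. 15, pp. 201–224, 2001.

[2] J. Zhou, "A new spatial branch and bound algorithm for quadratic program with one quadratic constraint and linear constraints," *Mathematical Problems in Engineering*, vol. 2020, 2020.

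[3] A. Ben-Tal and D. den Hertog, "Hidden conic quadratic representation of some nonconvex quadratic optimization problems," *Mathematical Programming*, vol. 143, pp. 1–29, 2014.

[4] M. Locatelli, "Exactness conditions for an SDP relaxation of the extended trust region problem," *Optimization Letters*, vol. 10, 2016.

[5] R. Jiang, D. Li, and B. Wu, "SOCP reformulation for the generalized trust region subproblem via a canonical form of two symmetric matrices," *Mathematical Programming*, vol. 169, 2018.

[6] A. L. Wang and F. Kılınç-Karzan, "The generalized trust region subproblem: solution complexity and convex hull results," *Mathematical Programming*, vol. 191, 2022; arXiv:1907.08843.

[7] A. L. Wang and R. Jiang, "New notions of simultaneous diagonalizability of quadratic forms with applications to QCQPs," arXiv:2101.12141, 2021.

[8] A. L. Wang and F. Kılınç-Karzan, "On the tightness of SDP relaxations of QCQPs," *Mathematical Programming*, vol. 193, 2022; arXiv:1911.09195.

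[9] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," *Mathematical Programming*, vol. 175, pp. 109–118, 2019.

[10] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," *SIAM Journal on Applied Algebra and Geometry*, vol. 3, 2019.

[11] J. Saunderson, "Limitations on the expressive power of convex cones without long chains of faces," *SIAM Journal on Optimization*, vol. 30, 2020.

[12] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," arXiv:2105.02080, 2021.

[13] R. W. Newcomb, "On the simultaneous diagonalization of two semi-definite matrices," *Quarterly of Applied Mathematics*, vol. 19, pp. 144–146, 1961.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[15] T. Fujie and M. Kojima, "Semidefinite programming relaxation for nonconvex quadratic programs," *Journal of Global Optimization*, vol. 10, 1997.

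[16] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Mathematics of Operations Research*, vol. 38, 2013.

[17] C. Scheiderer, "Spectrahedral shadows," *SIAM Journal on Applied Algebra and Geometry*, vol. 2, 2018.

[18] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, 1975.

[19] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[20] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Mathematics of Operations Research*, vol. 26, 2001.

[21] L. Guth, N. Solomon, and H. Wang, "Incidence estimates for well spaced tubes," *Geometric and Functional Analysis*, vol. 29, 2019.

[22] J. Briët, D. Dadush, and S. Pokutta, "On the existence of 0/1 polytopes with high semidefinite extension complexity," *Mathematical Programming*, vol. 153, 2015.
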